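# Exact Variance and Exact Minimax Risk in Nonparametric Regression With Possibly Non-invertible ARMA Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression with an i.i.d. scalar regressor that is independent of the stationary errors. The error spectrum may have finitely many zeros and poles of power type, so every stationary ARMA process is covered, invertible or not. A closed-form modification of the local linear smoother keeps the usual design-adaptive bias. We find its exact asymptotic variance, apart from an additive level term. With a moving average unit root this variance is of smaller order than the usual $1/(Th)$. For Gaussian errors we also find the exact asymptotic minimax integrated risk for estimating the function up to its level over a second-order Sobolev ball. A penalized version of the fit attains it. For ARMA errors whose i.i.d. innovations have all moments, both constants are reached without knowing the orders or the coefficients.

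## 1 Introduction

Serial correlation in regression errors can be turned to the statistician's advantage. The model of interest is

$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$

with $m$ smooth, $X_t$ random and $\{\epsilon_t\}$ stationary. The local linear smoother with kernel $K$ and bandwidth $h$ has asymptotic variance $\sigma^2\int K^2/\{Thf(x)\}$ under short memory, where $f$ is the design density and $\sigma^2=\mathrm{Var}(\epsilon_t)$. Pre-whitening (Xiao et al. 2003; see also Martins-Filho and Yao 2009) lowers $\sigma^2$ to the innovation variance $\sigma_e^2$. K. Yang (2013) states the same variance for a one-step estimator under AR(1) errors and leaves ARMA errors open. That variance formula is incorrect, as Proposition 3.2 shows.

The best second-order results we know are those of Linton and Mammen (2008) and Geller and Neumann (2018), who exploit leads as well as lags. The resulting benchmark for $\sigma^2$ is the mean square error of interpolating $\epsilon_0$ linearly from all other errors. For AR(1) errors it is $\sigma_e^2/(1+\rho^2)$. On the minimax side, Y. Yang (2001) gives conditions under which the optimal rate is the slower of the i.i.d. rate and a rate set by the dependence alone. Exact constants for independent errors go back to Pinsker (1980), Nussbaum (1985) and Speckman (1985).

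The interpolation error vanishes whenever the moving average polynomial has a unit root, as it does after over-differencing. It then says nothing about the leading term of the variance. This paper determines the leading constants in a form that covers both cases, for i.i.d. regressors independent of the errors. The interpolation error must be computed after adding white noise to the errors, and the variance of that noise is the integrated risk of the fit itself. The resulting fixed-point equation gives the exact variance of a modified local linear estimator (Theorem 3.1). For Gaussian errors it also gives the exact minimax integrated risk over all estimators (Theorem 3.3). Both results treat the level of $m$ separately. Theorem 3.4 shows that an unknown ARMA spectrum costs nothing to first order, under a moment condition.

Section 2 defines the estimators, Section 3 states the results and Section 4 concludes. Proofs are in the appendix.

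## 2 The Model and the Estimators

Integrals over frequency are taken on $[-\pi,\pi]$ with respect to $d\lambda/2\pi$. The errors have mean zero and $E\epsilon_s\epsilon_t=\int e^{i(s-t)\lambda}g(\lambda)$, where $g$ is even and

$$g(\lambda)=g_0(\lambda)\prod_{j=0}^{J}|e^{i\lambda}-e^{i\lambda_j}|^{2d_j}. \tag{2}$$

Here $g_0$ is continuous and positive, $\lambda_0=0,\lambda_1,\dots,\lambda_J$ are distinct modulo $2\pi$, and $d_j>-1/2$. For ARMA errors the $d_j$ are nonnegative integers. Let $\Sigma$ be the covariance matrix of $\epsilon=(\epsilon_1,\dots,\epsilon_T)'$. Put $d=\max(0,d_0,\dots,d_J)$ and define $b_j$ by $g(\lambda)\sim b_j|\lambda-\lambda_j|^{2d_j}$ as $\lambda\to\lambda_j$.

The interpolation error after adding white noise of variance $z$ is

$$v(z)=\Big\{\int\frac1{g+z}\Big\}^{-1}.$$

As $z\downarrow0$,

$$v(z)\sim\begin{cases}v(0)>0,&d<1/2,\\[2pt] \pi\big/\{\log(1/z)\sum_{d_j=d}b_j^{-1}\},&d=1/2,\\[2pt] z^{1-1/(2d)}/\kappa,&d>1/2,\end{cases}\qquad \kappa=\frac{\sum_{d_j=d}b_j^{-1/(2d)}}{2d\sin\{\pi/(2d)\}}. \tag{3}$$

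The first case is monotone convergence. The others follow by substituting $\lambda-\lambda_j=(z/b_j)^{1/(2d_j)}s$ near each zero. The function $z/v(z)$ increases from 0 to 1, and it varies regularly at zero with index $\alpha=1/\max(1,2d)$.

**The modified local linear estimator.** Let $\mathcal V_k$ be the space of piecewise quadratics on $k$ equal bins of $[0,1]$, without continuity constraints. Let $S$ be the $T\times3k$ design matrix of a basis. Write the standard local linear estimator at $x$ as $l'Y$. Fix a nonzero $C^\infty$ taper $0\le\chi\le1$ supported in $(0,1)$, and put $\bar l_t=\chi(t/T)/\sum_s\chi(s/T)$ and $\bar\epsilon=\bar l'\epsilon$. Define

$$\hat m(x)=l'\hat Y+\bar l'(Y-\hat Y),\qquad \hat Y=S(S'\Sigma^{-1}S)^{-1}S'\Sigma^{-1}Y. \tag{4}$$

Following a series fit by a kernel step is a familiar device (Horowitz and Mammen 2004). The second term in (4) only resets the level.

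**The penalized estimator.** Let $\mathcal M$ be the set of functions in the Sobolev space $H^2[0,1]$ with $\int m''^2\le Q$ and $\int m^2f\le Q$. Put $c_f=\int_0^1 f^{1/4}$, and let $r_*$ be the unique positive solution of

$$r_*=(5Q)^{1/5}\Big\{\frac{2c_f\,v(r_*)}{3\pi T}\Big\}^{4/5}. \tag{5}$$

Take the orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L_2(f)$ that diagonalizes $\int m''^2$, with eigenvalues $0=\nu_0=\nu_1<\nu_2\le\cdots$. Weyl's law gives $\nu_j\sim(\pi j/c_f)^4$ (cf. Speckman 1985). Pinsker's weights are $w_j=(1-h_0^2\sqrt{\nu_j})_+$, with $h_0^4=r_*/(5Q)$. Let $\hat\mu$ minimize

$$\{Y-\mu(X)\}'\Sigma^{-1}\{Y-\mu(X)\}+\frac{T}{v(r_*)}\sum_{w_j>0}\frac{1-w_j}{w_j}\beta_j^2 \tag{6}$$

over $\mu=\sum_{w_j>0}\beta_j\phi_j$. Put $\hat m_P=\hat\mu+\bar l'\{Y-\hat\mu(X)\}$. We set $\hat m_P=0$ if it is not uniquely defined or if its supremum norm exceeds $T^3$.

**Feasible versions.** Set aside two initial blocks of $n=\lfloor T/\log T\rfloor$ observations, each followed by a gap of length $\lceil\log^2T\rceil$. Call the remainder the main sample. Cut a series $y$ on a block into $\lfloor n/p\rfloor$ segments of length $p$. Let $\mathcal P_p(y;\lambda)$ be the average over segments of

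$$\Big|\sum_{t=1}^p\chi(t/p)e^{it\lambda}y_t\Big|^2\Big/\sum_{t=1}^p\chi(t/p)^2,$$

with time counted within the segment (Welch 1967). Given an integer $N$, estimate $g$ in three steps.

1. On block one, compute the histogram $\hat f$ and the regressogram with $\lfloor T^{1/3}\rfloor$ bins. Let $\hat g_1$ be $\mathcal P_p$ of the residuals, with $p=\lfloor\log T\rfloor$. Let $\hat d$ be the nonnegative integer nearest to $-\log(\min\hat g_1)/(2\log p)$. If $\hat d=0$, take $\hat g=\hat g_1$ and stop.
2. On block one, minimize $\mathcal P_{p_1}(Y-\mu(X);\lambda)$ jointly over $\mu\in\mathcal V_N$ and $\lambda\in(2\pi/T)\mathbb Z$, with $p_1=\lfloor n/(N\log^3T)\rfloor$. Shift the minimizing function to have Lebesgue integral zero and call it $\check\mu$. This is band spectrum regression (Engle 1974) with an estimated band.
3. On block two, compute $\hat g_2=\mathcal P_{p_2}(Y-\check\mu(X);\cdot)$ with $p_2=\lfloor n/\min(N,T/N)^{1/2}\rfloor$. Take $\hat g=\hat g_2-\min\hat g_2$.

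For $\hat m^*$, use $N=3k-1$ and fit the piecewise quadratic on the main sample with $\hat g$ in place of $g$. Then use its values at all the $X_t$ as $\hat Y$ in (4). For $\hat m_P^*$, use $N=\lceil T^{\hat d/(\hat d+2)}\rceil$ and compute $\hat m_P$ from the main sample with $(\hat f,\hat g)$ in place of $(f,g)$ throughout, including in (5).

## 3 Asymptotic Properties

A subscript $X$ denotes conditioning on the regressors.

**Assumption 1** *The $X_t$ are i.i.d. with a continuous positive density $f$ on $[0,1]$. They are independent of the errors, whose spectral density satisfies (2).*

**Assumption 2** *$K$ is a bounded symmetric density on $[-1/2,1/2]$. We write $K_h(u)=K(u/h)/h$, $\mu_2=\int u^2K$ and $\gamma_0=\int K^2$.*

**Assumption 3** *$h\to0$, $\liminf kh>0$, and $T^\eta\le k\le T^{1-\eta}$ for some $\eta>0$.*

**Assumption 4** *$m$ is twice continuously differentiable on $[0,1]$.*

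Let $\Pi$ be the $L_2(f)$ projection on $\mathcal V_k$, and put

$$\gamma_T=\frac h{f(x)}\int\{\Pi K_h(\cdot-x)\}^2f.$$

**Theorem 3.1** *Let Assumptions 1 to 4 hold and $0<x<1$. Let $\sigma_T^2$ be the unique positive solution of $\sigma_T^2=v(3k\sigma_T^2/T)$. Then*

$$E_X\{\hat m(x)-m(x)\}=\tfrac12h^2\mu_2m''(x)+o_p(h^2), \tag{7}$$

$$\mathrm{Var}_X\{\hat m(x)-\bar\epsilon\}=\frac{\sigma_T^2\gamma_T}{Thf(x)}\{1+o_p(1)\}. \tag{8}$$

*The factor $\gamma_T$ is bounded away from zero and is at most $\gamma_0+o(1)$. It tends to $\gamma_0$ if $kh\to\infty$. Moreover $\mathrm{Var}(\bar\epsilon)=O(T^{-1-2d_0})$. Hence (8) holds for $\hat m(x)$ itself if $hT^{-2d_0}=o(\sigma_T^2)$, and in particular if $d_0=d$.*

**Remark 1:** If $d<1/2$, then $\sigma_T^2\to v(0)$. For AR(1) errors this is the known constant $\sigma_e^2/(1+\rho^2)$ of Linton and Mammen (2008). When $\rho\ne0$ it is below the constant stated by K. Yang (2013).

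**Remark 2:** If $d>1/2$, then $\sigma_T^2\sim\kappa^{-2d}(3k/T)^{2d-1}$. For $\epsilon_t=e_t-e_{t-1}$ this gives

$$\mathrm{Var}_X\,\hat m(x)=\frac{12\,k\,\sigma_e^2\gamma_T}{T^2hf(x)}\{1+o_p(1)\}.$$

With $k\asymp1/h\asymp T^{1/3}$, the conditional mean square error is of order $T^{-4/3}$ rather than $T^{-4/5}$.

**Remark 3:** The constant cannot be found by replacing the information matrix with its expectation. In the last example that would give $T/\mathrm{tr}\,\Sigma^{-1}\sim6\sigma_e^2/T$ for $\sigma_T^2$, which is too small by the factor $2k$.

We next correct the variance formula of K. Yang (2013). His estimator replaces the local linear weight matrix $\mathbf K=\mathrm{diag}\{K_h(X_t-x)\}$ by $\mathbf 1_xP'\mathbf KP\mathbf 1_x$. Here $P$ is the Prais–Winsten matrix used in his appendix, and $\mathbf 1_x$ is the diagonal indicator of the kernel window.

**Proposition 3.2** *Let Assumptions 1 and 2 hold with AR(1) errors, $0<x<1$, $h\to0$ and $Th\to\infty$. That estimator has conditional variance*

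$$\frac{\sigma_e^2\gamma_0}{(1-\rho^2)Thf(x)}\{1+o_p(1)\},$$

*the same as the standard local linear estimator.*

The faulty step in his proof treats $P\mathbf 1_x\Sigma\mathbf 1_xP'$ as a multiple of the identity.

We now ask what any estimator can achieve. As in Efromovich (1999), we separate shape from level, using $\|u\|_0^2=\min_c\int(u-c)^2f$.

**Theorem 3.3** *Under Assumption 1,*

$$\sup_{m\in\mathcal M}E\|\hat m_P-m\|_0^2\le\{1+o(1)\}r_*.$$

*If the errors are also Gaussian, then*

$$\inf_{\tilde m}\sup_{m\in\mathcal M}E\|\tilde m-m\|_0^2=\{1+o(1)\}r_*,$$

*where the infimum is over all estimators, including those that use $f$ and $g$. If $T^{-1-2d_0}=o(r_*)$, and in particular if $d_0=d$, both statements also hold for the loss $\int(\tilde m-m)^2f$.*

**Remark 4:** For white noise, (5) reduces asymptotically to Pinsker's formula. For $d>1/2$,

$$r_*\sim\Big\{\frac{2c_f(5Q)^{1/4}}{3\pi\kappa T}\Big\}^{4d/(d+2)}.$$

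For a uniform design and Gaussian $\epsilon_t=e_t-e_{t-1}$, the minimax mean integrated square error is therefore asymptotic to $(5Q)^{1/3}\{4\sigma_e/(3\pi T)\}^{4/3}$.

The feasible estimators need one more condition.

**Assumption 5** *The errors form a causal ARMA process of unknown orders, with no restriction on the moving average roots. The innovations are i.i.d., are independent of the regressors, and have moments of all orders.*

**Theorem 3.4** *Let Assumptions 1 and 5 hold.*

*(i) If Assumptions 2 to 4 also hold, $0<x<1$ and $Th^5=O(\sigma_T^2)$, then $\sqrt{Th}\,\{\hat m^*(x)-\hat m(x)\}/\sigma_T\to0$ in probability.*

*(ii) $\sup_{m\in\mathcal M}E\|\hat m_P^*-m\|_0^2\le\{1+o(1)\}r_*$. The same holds for the full $L_2(f)$ loss if $T^{-1-2d_0}=o(r_*)$.*

## 4 Conclusion

One function, the interpolation error $v$ of the errors plus white noise, determines both the variance of the modified local linear estimator and the Gaussian minimax integrated risk. This gives exact constants for all stationary ARMA errors, including those whose classical interpolation error is zero.

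Exact optimality is proved for integrated risk with known $Q$. We do not claim an optimal pointwise constant for $\hat m(x)$. The proofs also use independence of the regressors over time, which the pre-whitening literature does not need in the invertible case. We leave dependent regressors open.

## References

Atanasov, A., J.A. Zavatone-Veth and C. Pehlevan (2024), "Risk and cross validation in ridge regression with correlated samples." arXiv:2408.04607.

Boucheron, S., G. Lugosi and P. Massart (2013), *Concentration Inequalities*. Oxford University Press.

Brailovskaya, T. and R. van Handel (2024), "Universality and sharp matrix concentration inequalities." *Geometric and Functional Analysis*, 34, 1734–1838.

Efromovich, S. (1999), "How to overcome the curse of long-memory errors." *IEEE Transactions on Information Theory*, 45, 1735–1741.

Engle, R.F. (1974), "Band spectrum regression." *International Economic Review*, 15, 1–11.

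Geller, J. and M.H. Neumann (2018), "Improved local polynomial estimation in time series regression." *Journal of Nonparametric Statistics*, 30, 1–27.

Gordon, Y. (1985), "Some inequalities for Gaussian processes and applications." *Israel Journal of Mathematics*, 50, 265–289.

Horowitz, J.L. and E. Mammen (2004), "Nonparametric estimation of an additive model with a link function." *Annals of Statistics*, 32, 2412–2443.

Linton, O.B. and E. Mammen (2008), "Nonparametric transformation to white noise." *Journal of Econometrics*, 142, 241–264.

Marchenko, V.A. and L.A. Pastur (1967), "Distribution of eigenvalues for some sets of random matrices." *Mathematics of the USSR-Sbornik*, 1, 457–483.

Martins-Filho, C. and F. Yao (2009), "Nonparametric regression estimation with general parametric error covariance." *Journal of Multivariate Analysis*, 100, 309–333.

Moniri, B. and H. Hassani (2024), "Asymptotics of linear regression with linearly dependent data." arXiv:2412.03702.

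Nussbaum, M. (1985), "Spline smoothing in regression models and asymptotic efficiency in $L_2$." *Annals of Statistics*, 13, 984–997.

Pinsker, M.S. (1980), "Optimal filtering of square-integrable signals in Gaussian noise." *Problems of Information Transmission*, 16, 120–133.

Speckman, P. (1985), "Spline smoothing and optimal rates of convergence in nonparametric regression models." *Annals of Statistics*, 13, 970–983.

Tropp, J.A. (2012), "User-friendly tail bounds for sums of random matrices." *Foundations of Computational Mathematics*, 12, 389–434.

Welch, P.D. (1967), "The use of fast Fourier transform for the estimation of power spectra." *IEEE Transactions on Audio and Electroacoustics*, 15, 70–73.

Xiao, Z., O.B. Linton, R.J. Carroll and E. Mammen (2003), "More efficient local polynomial estimation in nonparametric regression with autocorrelated errors." *Journal of the American Statistical Association*, 98, 980–992.

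Yang, K. (2013), "An improved local-linear estimator for nonparametric regression with autoregressive errors." *Economics Bulletin*, 33, 19–27.

Yang, Y. (2001), "Nonparametric regression with dependent errors." *Bernoulli*, 7, 633–655.

## A Technical Appendix

### A.1 Preliminary lemmas

The letters $c,C$ denote positive constants. A quantity is *negligible* if it is $O(T^{-q})$ for every $q$. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability. Matrix norms and matrix $o(1)$ terms refer to the operator norm. We use the Efron–Stein, bounded differences and Rosenthal inequalities (Boucheron et al. 2013) and the matrix Bernstein inequality (Tropp 2012).

Throughout, $T^\eta\le N\le T^{1-\eta}$ for some $\eta>0$, and $r/v(r)\sim N/T$. Thus $r\to0$ and $r\ge T^{-C}$.

To prepare for Theorem 3.4, we allow the fit to use a deterministic even *working spectrum* $g_T\ge0$ with positive definite covariance matrix $\Omega$. We require $\int g_T\le C$ and, uniformly in $\lambda$,

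$$\begin{aligned}g&\le\{1+o(1)\}g_T+o(r)&&\text{everywhere},\\ g_T&\le\{1+o(1)\}g+o(r)&&\text{at distance at least }N^{3/4}/T\text{ from all }\lambda_j.\end{aligned} \tag{W}$$

The choice $g_T=g$ qualifies.

Let $F_p(\lambda)=|\sum_t\chi(t/p)e^{it\lambda}|^2/\sum_t\chi(t/p)^2$. This kernel is even and integrates to one. Summation by parts gives

$$F_p(\lambda)\le C_q\,p(1+p|\lambda|)^{-q}\quad\text{for every }q. \tag{9}$$

Hence $\mathrm{Var}(\bar\epsilon)\le CT^{-1}\int gF_T=O(T^{-1-2d_0})$.

Let the columns of $U$ be an orthonormal basis of the vectors orthogonal to $(1,\dots,1)'$. For positive definite $V$, the difference $V^{-1}-U(U'VU)^{-1}U'$ is positive semidefinite of rank one. Put

$$D_L=Lr(U'\Omega U+LrI)^{-1},\qquad D=D_1,\qquad \Omega^-=U(U'\Omega U)^{-1}U'.$$

**Lemma A.1** *Locally uniformly in $L>0$, we have $\mathrm{tr}\,D_L/N\to L^\alpha$, $\max_t(UD_LU')_{tt}\le CN/T$ and $\int(g_T+Lr)^{-1}\sim1/v(Lr)$.*

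**Proof** Put $z=Lr$. Fourier inversion and Cauchy–Schwarz give $y_t^2\le y'(\Omega+zI)y\int(g_T+z)^{-1}$ for every vector $y$. Therefore

$$[(\Omega+zI)^{-1}]_{tt}\le\int(g_T+z)^{-1}\le\{1+o(1)\}/v(z).$$

For a lower bound, let $y_\lambda=(\chi(t/T)e^{it\lambda})_t$. Since $\int y_\lambda y_\lambda^*\le I$, Cauchy–Schwarz gives

$$\mathrm{tr}(\Omega+zI)^{-1}\ge\int y_\lambda^*(\Omega+zI)^{-1}y_\lambda\ge\sum_t\chi(t/T)^2\int\frac1{g_T*F_T+z}.$$

Let $\lambda$ be at distance at least $2N^{3/4}/T$ from all $\lambda_j$. Shifts of size at most $N^{2/3}/T$ change $g(\lambda)$ by a factor $1+o(1)$. Larger shifts contribute negligibly to the convolution, by (9). So $g_T*F_T+z\le\{1+o(1)\}(g+z)$ at such $\lambda$.

The excluded frequencies contribute at most $CN^{3/4}/(Tz)=o\{1/v(z)\}$ to $\int(g+z)^{-1}$. In this argument $\int\chi^2$ may be taken arbitrarily close to one. Hence $z\,\mathrm{tr}(\Omega+zI)^{-1}\sim Tz/v(z)\sim L^\alpha N$.

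Passing to $UD_LU'$ lowers the diagonal and changes the trace by at most one. Local uniformity follows from monotonicity in $L$. ∎

**Lemma A.2** *Let $\phi$ be a vector of $M\le CN$ functions with $E\phi(X_1)=0$, $\sup\|\phi\|^2\le CN$ and $\|E\phi\phi'\|\le C$. Let $\Phi$ have rows $\phi(X_t)'$. Let $0\le\Xi\le I$ be deterministic with $\max_t\Xi_{tt}\le CN(\log T)^4/T$. Then w.o.p.*

*(i) $\|\Xi^{1/2}\Phi\|^2\le C(\mathrm{tr}\,\Xi+N)$.*

*If also $E\phi\phi'=I+o(1)$, then w.o.p.*

*(ii) $\Phi'\Xi\Phi\ge\frac14(\mathrm{tr}\,\Xi)I$, provided $\mathrm{tr}\,\Xi\ge9\max(M,N)$;*

*(iii) $\|\Phi'y\|^2\ge\frac14M\|y\|^2$ on the range of $\Xi$, provided $M\ge cN$ and $\Xi$ is a projection of rank at most $M/9$.*

**Proof** We use the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1), which reads as follows. Let $\mathcal X$ be a deterministic symmetric matrix plus a sum of independent centered symmetric matrices, each of norm at most $\varrho$. Put

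$$\sigma^2=\|E(\mathcal X-E\mathcal X)^2\|,\qquad \sigma_*^2=\sup_{\|p\|=\|q\|=1}\mathrm{Var}(p'\mathcal Xq).$$

Except with probability $\dim(\mathcal X)e^{-t}$, the spectrum of $\mathcal X$ is within Hausdorff distance $C(\sigma_*t^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t)$ of the spectrum of a Gaussian matrix with the same mean and covariance.

Apply this to $\begin{pmatrix}I&Z\\Z'&-I\end{pmatrix}$ with $Z=\Xi^{1/2}\Phi/\sqrt N$. In case (iii), write $Z$ in an orthonormal basis of the range of $\Xi$. We have $\sigma_*^2\le C/N$, $\sigma\le C\log^2T$ and $\varrho\le T^{-c}$. With $t=\log^2T$, the distance is $O(T^{-c})$ w.o.p.

The eigenvalues of one of the two signs are exactly $\pm(1+s_i^2)^{1/2}$, where the $s_i$ are the singular values of $Z$, as many as its smaller dimension. So the extreme singular values of $Z$ are within $o(1)$ of their Gaussian counterparts.

Let $\mathcal G$ be a standard Gaussian matrix with $M$ columns. By Gordon's (1985) inequalities and Gaussian concentration, w.o.p.

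$$\big|\,\|\Xi^{1/2}\mathcal Gp\|-\sqrt{\mathrm{tr}\,\Xi}\,\big|\le\sqrt M+\log T\quad\text{for all unit }p.$$

This gives (i) and (ii). Applying the same bound to the transpose, with identity weight, gives (iii). ∎

Now suppose $E\phi\phi'=I+o(1)$. Let $W=\mathrm{diag}(w_1,\dots,w_M)$ with $0<w_j\le1$ and $\mathrm{tr}\,W\sim N$. Let $u_t$ be the $t$th column of $D^{1/2}U'$, so that $\sum_t u_tu_t'=D$ and $\|u_t\|^2\le CN/T$. Put $\psi=W^{1/2}\phi/\sqrt N$, $B=I-W$ and

$$A=\sum_tu_t\psi(X_t)',\qquad \Gamma=NE\psi\psi',\qquad H=\begin{pmatrix}I-D&A\\-A'&B\end{pmatrix}. \tag{10}$$

The lower right block of $H^{-1}$ is $G=\{A'(I-D)^{-1}A+B\}^{-1}$.

**Lemma A.3** *W.o.p., $\|H^{-1}\|\le C$.*

**Proof** Lemmas A.1 and A.2(i) give $\|A\|\le C$. For large fixed $L$, Lemma A.2(ii) applies to $UD_LU'$. Since $D\ge D_L/L$, it gives $A'A\ge cW$. Hence $B+A'A\ge cI$.

At least $cN$ of the weights exceed some $c>0$. For small fixed $L$, the spectral projection of $U'\Omega U$ on $[0,Lr]$ is at most $2D_L$, so its rank is at most $3L^\alpha N$. Write $y=y_1+y_2$, with $y_1$ in its range and $y_2$ orthogonal to it. On that range $D\ge I/2$. Lemma A.2(iii), applied to the columns with weight above $c$, therefore gives $\|A'y\|\ge c\|y_1\|-C\|y_2\|$. Also $y'(I-D)y\ge c\|y_2\|^2$. Together these give $I-D+AA'\ge cI$.

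Suppose $H\xi=p$ with $\xi=(y,\beta)$. Then $e:=y'(I-D)y+\beta'B\beta$ equals $p'\xi$. Both $\|A\beta\|$ and $\|A'y\|$ are at most $\|p\|+\sqrt e$. The two lower bounds now give $c\|\xi\|^2\le C(\|p\|\|\xi\|+\|p\|^2)$, so $\|\xi\|\le C\|p\|$. ∎

Consider the fit to a response $y$ with a free intercept and penalty matrix $(N/r)(W^{-1}-I)$. Since $D(I-D)^{-1}=r(U'\Omega U)^{-1}$, its slope vector is

$$\hat\beta[y]=\Big\{\Phi'\Omega^-\Phi+\frac Nr(W^{-1}-I)\Big\}^{-1}\Phi'\Omega^-y=\frac rNW^{1/2}GW^{1/2}\Phi'\Omega^-y. \tag{11}$$

This equals $N^{-1/2}W^{1/2}$ times the lower part of $H^{-1}(D^{1/2}U'y,0)$. So the map $y\mapsto\hat\beta[y]$ has norm at most $C/\sqrt N$ w.o.p. By (W), $\Sigma\le\{1+o(1)\}\Omega+o(r)I$. Therefore, w.o.p.,

$$\mathrm{Cov}_X\,\hat\beta[\epsilon]\le\frac rN\{W^{1/2}(G-GBG)W^{1/2}+o(1)I\}. \tag{12}$$

If $g_T=g$, equality holds without the $o(1)$ term.

The next lemma identifies the constants. It uses the self-consistent resolvent method of Marchenko and Pastur (1967). Related equations for ridge regression with correlated samples, in dimension proportional to the sample size, appear in Atanasov et al. (2024) and Moniri and Hassani (2024).

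**Lemma A.4** *Define $A,\Gamma,H$ by (10) from any centered $\psi$ of dimension at most $CN$ and any deterministic symmetric $B$. Suppose that:*

- *$\sup\|\psi\|\le C$, $\|\Gamma\|\le C$ and $\mathrm{tr}\,\Gamma\sim N$;*
- *$B=I-\Gamma+o(1)$, and $B$ has at most one negative eigenvalue;*
- *$\|H^{-1}\|\le C$ w.o.p.*

*Set $G=0$ when the last bound fails. Put $\omega=\mathrm{tr}\,\Gamma^2/N$ and $\Delta=1-(1-\alpha)\omega$. Then, uniformly over deterministic unit vectors $p$,*

$$E|p'Gp-1|\to0,\qquad E|p'G\Gamma Gp-p'\Gamma p/\Delta|\to0.$$

**Proof** Fix a small $z\ge0$ and add $z\Gamma$ to $B$. The inverse of the new $H$ is still bounded by some $C$ w.o.p. Padding vectors with zeros, write $H=H_0+\sum_tZ_t$ with $Z_t=u_t\psi(X_t)'-\psi(X_t)u_t'$. Put $\delta=\sqrt{N/T}$. For fixed bounded vectors $p,q$,

$$\|Z_t\|\le C\delta,\qquad\sum_tE\|Z_tp\|^2\le C,\qquad\sum_tE(q'Z_tp)^2\le C/N. \tag{13}$$

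Let $R=H^{-1}$ and $R_t=(H-Z_t)^{-1}$. Replace them by zero unless they exist with norms at most $C$ and $2C$ respectively. Then $R_t$ is independent of $X_t$. W.o.p. no replacement occurs, and then $R-R_t=-RZ_tR_t=-R_tZ_tR$, so

$$\|R-R_t\|\le C\delta,\qquad\|(R-R_t)p\|\le C\|Z_tR_tp\|. \tag{14}$$

The exceptional event adds negligible terms to expectations, and we omit them. Let $\tilde Z_t$ be a copy of $Z_t$ independent of the sample. Then

$$E\|Z_tR_tp\|^2=E\|\tilde Z_tR_tp\|^2\le2E\|\tilde Z_tRp\|^2+C\delta^2E\|Z_tR_tp\|^2.$$

With (13) this gives

$$\sum_tE\|Z_tR_tp\|^2\le C. \tag{15}$$

*Concentration.* We have $p'(R_t-R)p=p'R_tZ_tR_tp+O(\delta\|Z_tR_tp\|)$. The first term has the same law as

$$p'R_t\tilde Z_tR_tp=p'R\tilde Z_tRp+O(\delta\|\tilde Z_tR_tp\|+\delta\|Z_tR_tp\|).$$

The Efron–Stein inequality, (13) and (15) give

$$\mathrm{Var}(p'Rp)\le\sum_tE\{p'(R-R_t)p\}^2\le C(N^{-1}+\delta^2). \tag{16}$$

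*The mean.* Since $EZ_tR_t=0$, the identity $HR=I$ gives $I=H_0ER-\sum_tEZ_tR_tZ_tR$. In each summand, replace $R$ by $R_t$, then $Z_t$ by $\tilde Z_t$, and finally both copies of $R_t$ by $R$. The middle step is exact in expectation. By (14), the other two change the bilinear form at unit vectors $q,p$ by at most

$$C\delta\sum_t(E\|Z_tq\|^2)^{1/2}(E\|Z_tR_tp\|^2)^{1/2}\le C\delta.$$

Let $P_z$ and $G_z$ be the diagonal blocks of $R$. Multiplying out,

$$-\sum_tE(\tilde Z_tR\tilde Z_t\mid X)=\mathrm{diag}\Big\{\frac{\mathrm{tr}(\Gamma G_z)}ND,\ \frac{\mathrm{tr}(DP_z)}N\Gamma\Big\}+O(1/N).$$

Each normalized trace is a combination of quadratic forms with bounded total weight, so by (16) it concentrates at its mean. Call these means $\theta_1$ and $\theta_2$, and put $s=\theta_2+z$. We obtain

$$(I-D+\theta_1D)EP_z=I+o(1),\qquad\{I+(s-1)\Gamma\}EG_z=I+o(1). \tag{17}$$

In particular, both left factors have bounded inverses.

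*The scalar equations.* The matrix $\mathrm{diag}(P_z,G_z)=(R+R')/2=R'H_0R$ has at most one negative eigenvalue. So $-o(1)\le\theta_1,\theta_2\le C$. At most one eigenvalue of $\Gamma$ exceeds $1+o(1)$. Let $\tau_j$ be the eigenvalues of $\Gamma$ capped at one. Taking the trace against $\Gamma$ in (17) gives

$$\theta_1=\Psi(s)+o(1),\qquad\Psi(s)=\sum_j\frac{\tau_j}{1+(s-1)\tau_j}\Big/\sum_j\tau_j,$$

where we drop the exceptional eigenvalue, if there is one. The denominators are at least $-o(1)$ and are bounded away from zero in absolute value. They are therefore positive, and $\theta_1\ge c$. Since $\theta_1D(I-D+\theta_1D)^{-1}=D_{\theta_1}$, Lemma A.1 and (17) give $\theta_2=\theta_1^{\alpha-1}+o(1)$.

Now $\Psi(1)=1$, $\Psi$ is nonincreasing and $s\Psi(s)$ is nondecreasing. Hence

$$|\log\theta_1|\le|\log s|+o(1)\le(1-\alpha)|\log\theta_1|+Cz+o(1).$$

So $\theta_1$ and $s$ are both $1+O(z)+o(1)$. Linearizing the two equations, with $\Psi'(1)=-\omega+o(1)$, yields $s-1=z/\Delta+O(z^2)+o(1)$. By (16) and (17),

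$$E|p'G_zp-1+z\,p'\Gamma p/\Delta|\le Cz^2+o(1).$$

The case $z=0$ is the first claim. For the second, use $G_z=G-zG\Gamma G+O(z^2)$, which holds w.o.p. Divide by $z$, let $T\to\infty$, and then let $z\downarrow0$. ∎

### A.2 Proof of Theorem 3.1

Take $N=3k-1$, $r=3k\sigma_T^2/T$ and $W=I$. Let $\phi$ be an $L_2(f)$-orthonormal basis of the centered functions in $\mathcal V_k$. Equivalence of norms for quadratics on a bin gives $\sup\|\phi\|^2\le CN$. Here $B=0$ and $\Gamma=I$. We first show that the fit does not concentrate the approximation error in any given bin.

**Lemma A.5** *Let $|a|\le1$, and let $a$ have $f$-mean zero on each bin. Put $\mu_a=\phi'\hat\beta[a(X)]$ on the event of Lemma A.3, and $\mu_a=0$ otherwise. Then $E\sup_{\text{bin }i}\mu_a^2\le C$ for every $i$.*

**Proof** Put $y=\sum_tu_ta(X_t)$ and $(\xi,\beta)=H^{-1}(y,0)$. Then $\mu_a=\psi'\beta$ and $E\|y\|^2\le CN$. As before, inverses are replaced by zero when their bounds fail, at negligible cost.

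Take a bin $j\ne i$, and let $\mathcal I$ be the union of bins $i$ and $j$. Rotate the basis so that five functions span the centered elements of $\mathcal V_k$ supported on $\mathcal I$. The other basis functions are then constant on $\mathcal I$. Write $A_{\mathcal I}$ and $\beta_{\mathcal I}$ for the five corresponding columns and coefficients. Let $\mathcal T=\{t:X_t\in\mathcal I\}$, and let $\mathcal F$ be generated by $\mathcal T$ and the $X_t$ with $t\notin\mathcal T$.

Delete the five rows and columns from $H$ to get $H^\circ$, and put $y^\circ=\sum_{t\notin\mathcal T}u_ta(X_t)$. Both are $\mathcal F$-measurable, and Lemma A.3 applies to $H^\circ$. Let $(\zeta,\beta^\circ)=(H^\circ)^{-1}(y^\circ,0)$. Then $H(\zeta,\beta^\circ,0)=(y^\circ,0,-A_{\mathcal I}'\zeta)$, so

$$\|\xi-\zeta\|+\|\beta_{\mathcal I}\|\le C(\|y-y^\circ\|+\|A_{\mathcal I}'\zeta\|).$$

Given $\mathcal F$, both vectors on the right are sums of independent centered terms. Also $E\sum_{t\in\mathcal T}\|u_t\|^2\le C$. With $V=\sum_{t\in\mathcal T}(u_t'\zeta)^2$, it follows that

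$$E\|\xi-\zeta\|^2+E\|\beta_{\mathcal I}\|^2\le C(1+EV). \tag{18}$$

Let $V_j$ be the sum of $(u_t'\xi)^2$ over the $t$ with $X_t$ in bin $j$. Given $\mathcal F$, each $X_t$ with $t\in\mathcal T$ lies in bin $j$ with probability at least $c$. Therefore

$$EV\le CEV_j+CE\Big\{\Big\|\sum_{t\in\mathcal T}u_tu_t'\Big\|\,\|\xi-\zeta\|^2\Big\}.$$

The matrix in this display is a sum of independent terms of norm at most $CN/T$, and its mean has norm at most $C/k$. By the matrix Bernstein inequality, its norm is $o(1)$ w.o.p. Combining this with (18) gives $EV\le C(1+EV_j)$, and so $E\|\beta_{\mathcal I}\|^2\le C(1+EV_j)$.

Any value of $\mu_a$ on bin $i$ differs from any value on bin $j$ by at most $C\|\beta_{\mathcal I}\|$. Averaging over the bins $j\ne i$,

$$E\sup_{\text{bin }i}\mu_a^2\le CE\int\mu_a^2f+\frac Ck\sum_j(1+EV_j).$$

Finally, $\int\mu_a^2f=\|\beta\|^2/N\le C\|y\|^2/N$ and $\sum_jV_j=\xi'D\xi\le C\|y\|^2$. ∎

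Let $a=m-\Pi m$. The projection acts bin by bin and is bounded in supremum norm, so Taylor's theorem gives $\sup|a|=o(k^{-2})=o(h^2)$. The fit reproduces $\mathcal V_k$, and both $l$ and $\bar l$ sum to one. Hence, w.o.p.,

$$\hat m(x)=l'm(X)+(l-\bar l)'\{\Phi\hat\beta[a(X)]-a(X)\}+\bar\epsilon+\hat p'\hat\beta[\epsilon],\qquad\hat p=\Phi'(l-\bar l). \tag{19}$$

The local linear weights satisfy

$$l_t=\frac{K_h(X_t-x)}{Tf(x)}\Big\{1+o_p(1)+o_p(1)\frac{X_t-x}h\Big\}, \tag{20}$$

where the $o_p(1)$ terms do not depend on $t$. They reproduce linear functions, so $l'm(X)=m(x)+\frac12h^2\mu_2m''(x)+o_p(h^2)$.

*Bias.* W.o.p. every bin contains at most $CT/k$ observations. So, with probability tending to one, $l$ puts absolute weight at most $C/(kh)$ on each of at most $Ckh$ bins. Likewise $\bar l$ puts weight at most $C/k$ on each bin. By Lemma A.5, the second term of (19) is $O_p(\sup|a|)=o_p(h^2)$. This proves (7).

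*Variance.* For $i=0,1$, consider $T^{-1}\sum_tK_h(X_t-x)\{(X_t-x)/h\}^i\phi(X_t)$. Its mean has norm $O(h^{-1/2})$ by Bessel's inequality, and its total variance is $O\{k/(Th)\}=o(1/h)$. Also $E\|\Phi'\bar l\|^2=O(k/T)$. Thus $\|\hat p-p\|=o_p(h^{-1/2})$, where

$$p=\frac{E\{K_h(X_1-x)\phi(X_1)\}}{f(x)},\qquad\|p\|^2=\frac{\gamma_T}{hf(x)}+O(1).$$

Since $\Pi$ is a contraction, $\gamma_T\le\gamma_0+o(1)$. The function $\Pi K_h(\cdot-x)$ has support of length $O(h)$ and $f$-mean tending to $f(x)$, so $\gamma_T\ge c$. If $kh\to\infty$, then $L_2$ approximation of $K$ by step functions gives $\gamma_T\to\gamma_0$.

By (12) and Lemmas A.3 and A.4, the last term of (19) has conditional variance

$$\frac rN\,\hat p'G\hat p=\frac{\sigma_T^2}T\|p\|^2\{1+o_p(1)\}.$$

This is (8). ∎

### A.3 Proof of Proposition 3.2

The matrix $\mathbf 1_xP'\mathbf KP\mathbf 1_x-\mathbf K$ is tridiagonal, involves only observations in the window, and has entries of size $O(1/h)$. Apart from its first diagonal entry, a nonzero entry requires two consecutive regressors in the window. So it has $O_p(1+Th^2)=o_p(Th)$ nonzero entries.

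With regressors $(1,(X_t-x)/h)$, the normal matrix divided by $T$ therefore differs from the standard one by $o_p(1)$. It follows that the estimator's weight vector $\tilde l$ satisfies $\|\tilde l-l\|^2=o_p\{1/(Th)\}$. Since $\|\Sigma\|\le C$, we get $\tilde l'\Sigma\tilde l=l'\Sigma l+o_p\{1/(Th)\}$. By (20), the diagonal terms of $l'\Sigma l$ give the stated expression. The off-diagonal terms are $O_p(1/T)$ because the autocovariances are summable. ∎

### A.4 Proof of Theorem 3.3

Take $r=r_*$ and $N=Tr/v(r)$. By (5), $N=2c_f/(3\pi h_0)$, so $r\asymp N^{-4}$. By (3), $N$ lies in the permitted range. Riemann sums give

$$\sum_jw_j\sim N,\qquad\sum_jw_j^2\sim\tfrac45N.$$

Hence $\omega\to4/5$ and $\Delta\to(1+4\alpha)/5$. Sobolev's inequality on intervals of length $1/N$ gives

$$\sup u^2\le CN\Big(\int u^2+N^{-4}\int u''^2\Big). \tag{21}$$

**Upper bound.** We allow a working spectrum, and we allow the basis to be built from a deterministic density $f_T\to f$ uniformly. By the min-max principle, this changes the $\nu_j$ by factors $1+o(1)$, uniformly in $j$. The variance of any function under $f$ is also $1+o(1)$ times its variance under $f_T$.

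Center the $\phi_j$, $j\ge1$, under $f$, which does not change the fit. Collect those with $w_j>0$ in $\phi$. Then $E\phi\phi'=I+o(1)$, and $\sup\|\phi\|^2\le CN$ by (21). We argue along an arbitrary sequence of functions $m\in\mathcal M$. Until the last step, expectations are restricted to the w.o.p. events for the design. The risk is the sum of a noise part and a bias part, because $E_X\epsilon=0$.

*Noise.* By (12) and Lemma A.4,

$$E\|\phi'\hat\beta[\epsilon]\|_0^2\le\frac rNE\{\mathrm{tr}(\Gamma G)-\mathrm{tr}(BG\Gamma G)\}+o(r)=r\Big(1-\frac{1-\omega}\Delta\Big)+o(r)=\frac{4\alpha r}{5\Delta}+o(r). \tag{22}$$

*Bias.* Let $\beta_j$ be the coefficients of $m$, and let $\beta$ collect those belonging to $\phi$. Put $a=\sum_{j\ge1}(1-w_j)\beta_j\phi_j$. Since $(1-w_j)^2\le h_0^4\nu_j$,

$$\|a\|_0^2\le\{1+o(1)\}h_0^4Q=\{1+o(1)\}r/5.$$

Also $\int a''^2\le Q$, so $\sup a^2\le CNr$ by (21).

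We adjoin $a$ as an extra regressor. For a small constant $\varsigma>0$, put

$$\tilde\psi=\begin{pmatrix}\varsigma a/\sqrt{rN}\\ \psi\end{pmatrix},\qquad\tilde B=\begin{pmatrix}1-\varsigma^2\|a\|_0^2/r&-b'\\-b&B\end{pmatrix},\qquad b=\frac{\varsigma BW^{1/2}\beta}{\sqrt r}.$$

Define $\tilde A,\tilde\Gamma,\tilde H,\tilde G$ as in (10). We check the hypotheses of Lemma A.4.

- Since $E\phi a=B\beta+o(\sqrt r)$, we have $\tilde B=I-\tilde\Gamma+o(1)$.
- By interlacing, $\tilde B$ has at most one negative eigenvalue.
- By Lemma A.2(i) applied to $a/\sqrt r$, the new row and column of $\tilde H$ have off-diagonal norm $O(\varsigma)$ w.o.p. For small $\varsigma$, the Schur complement of $H$ in $\tilde H$ therefore lies in $[1/2,2]$. Hence $\|\tilde H^{-1}\|\le C$ and $\tilde G_{00}\ge1/2$.

So Lemma A.4 applies, with the same limit of $\Delta$.

Write a candidate slope vector as $W\beta-\varsigma^{-1}\sqrt r\,W^{1/2}\xi_1$, and put $\xi=(1,\xi_1)$. Its centered error function is $\varsigma^{-1}\sqrt{rN}\,\tilde\psi'\xi$. With noiseless data and the intercept minimized out, criterion (6) equals

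$$\varsigma^{-2}N\,\xi'\{\tilde A'(I-D)^{-1}\tilde A+\tilde B\}\xi$$

up to an additive constant. The minimizing $\xi$ is thus the first column of $\tilde G$ divided by $\tilde G_{00}$. By Lemma A.4, the expected squared bias is

$$\frac r{\varsigma^2}E\frac{(\tilde G\tilde\Gamma\tilde G)_{00}}{\tilde G_{00}^2}=\frac{\|a\|_0^2}\Delta+o(r)\le\frac r{5\Delta}+o(r). \tag{23}$$

The sum of (22) and (23) is $r+o(r)$.

*Level and truncation.* The centered version of $m-\hat\mu$ is $a+\phi'\theta$, with $E\|\theta\|^2=O(r)$. The $f$-mean of $\hat m_P-m$ is $\bar\epsilon+\bar l'a(X)+\bar l'\Phi\theta$. We have $E\{\bar l'a(X)\}^2=O(r/T)$, and $\|\Phi'\bar l\|=o(1)$ w.o.p. by bounded differences. So the full loss adds $O(T^{-1-2d_0})+o(r)$ to the risk.

The same bounds give $E\sup\hat m_P^2=O(1)$ on the good design events. Truncation at $T^3$ therefore costs $O(T^{-6})=o(r)$ on those events. Off them the loss is $O(T^6)$, so their complement contributes negligibly.

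**Lower bound.** We use Pinsker's Gaussian prior, with the true $f$ and $g$. Cap the positive weights $w_j$, $j\ge1$, at $1-1/N$, and put $s_j=(r/N)w_j/(1-w_j)$. Fix $0<\delta<1$ and let $m=\phi'\beta$ with independent $\beta_j\sim N(0,(1-\delta)s_j)$. Then

$$\sum_js_j\le CNr=O(N^{-3}),\qquad\max_j\nu_js_j\le\frac CN,\qquad\sum_j\nu_js_j\le\frac{r\{1+o(1)\}}{5h_0^4}=Q+o(1).$$

By concentration of weighted chi-square sums, $m\in\mathcal M$ w.o.p. under the prior.

Given any estimator, take its coefficients on $\phi$ and project them on the ball of radius $\sqrt Q$. This does not increase the loss when $m=\phi'\beta\in\mathcal M$. Draws outside $\mathcal M$ then contribute negligibly to the average loss, by Cauchy–Schwarz. So the maximal risk is at least the Bayes risk, less a negligible term.

For Gaussian errors the Bayes risk is the expected trace of the posterior covariance. This is at least

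$$(1-\delta)E\,\mathrm{tr}\Big\{\Phi'\Sigma^{-1}\Phi+\frac Nr(W^{-1}-I)\Big\}^{-1}.$$

Here $\Omega=\Sigma$, and $\Sigma^{-1}-\Omega^-$ is positive semidefinite of rank one. By (11), the trace is therefore at least $(r/N)\{\mathrm{tr}(WG)-C\}$ w.o.p. Lemma A.4 gives $E\,\mathrm{tr}(WG)\sim N$. Letting $\delta\downarrow0$ proves the bound for $\|\cdot\|_0^2$, and hence for the larger full loss. ∎

### A.5 Proof of Theorem 3.4

Write $V\prec u$ if $|V|\le T^\delta u$ w.o.p. for every $\delta>0$. Under Assumption 5, every linear combination of the errors has $L_q$ norm at most $C_q$ times its standard deviation. Truncating the moving average representation at lag $\lfloor\log^2T\rfloor$ changes each error negligibly in every $L_q$. The truncated errors after a gap are independent of all data before it.

**Lemma A.6** *W.o.p. and uniformly over $m\in\mathcal M$, we have $\hat d=d$ and $\sup|\hat f-f|=o(1)$. If $N^{-4}=O(r)$, then $\hat g$ satisfies (W) w.o.p., also when $N$ in (W) is changed by a bounded factor.*

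**Proof** *Step 1.* The claim for $\hat f$ follows from Bernstein's inequality. The class $\mathcal M$ is uniformly Lipschitz, so the moment bound shows that the regressogram has uniform error $O(T^{-c})$ w.o.p. The statistic $\hat g_1$ combines $p^2$ sample second moments with bounded coefficients. After truncation of the errors, Rosenthal's inequality gives $\sup|\hat g_1-g*F_p|=O(T^{-c})$ w.o.p.

By (9), $\min g*F_p\le Cp^{-2d}$. Conversely $F_p\le Cp$, so every translate of $F_p$ puts half its mass at distance at least $c/p$ from the zeros of $g$. Thus $\min g*F_p\asymp p^{-2d}$, and $\hat d=d$ w.o.p. If $d=0$, then $\hat g_1/g\to1$ uniformly and we are done. Assume from now on that $d\ge1$, so that $r\asymp(N/T)^{2d}$.

*Step 2.* Let $\phi$ be an orthonormal basis of the centered functions in $\mathcal V_N$. Let $a$ be the error of projecting $m$ on $\mathcal V_N$. Taylor's formula on each bin gives $\int a^2f\le CN^{-4}$ and $\sup a^2\le CN^{-3}$.

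There are $M_1\asymp N\log^3T$ segments. Write

$$|y|_\lambda^2=M_1\min_c\mathcal P_{p_1}(y-c;\lambda)=y'\Xi_\lambda y.$$

Then $0\le\Xi_\lambda\le I$, $M_1-1\le\mathrm{tr}\,\Xi_\lambda\le M_1$, and the diagonal entries are at most $C/p_1$. W.o.p., for all $\theta$ and all grid frequencies,

$$|\Phi\theta|_\lambda^2\ge cM_1\|\theta\|^2,\qquad\|\Phi'\Xi_\lambda\epsilon\|\le C\sqrt N(\log T)\,|\epsilon|_\lambda,\qquad|a(X)|_\lambda^2\prec M_1r.$$

These follow in turn from Lemma A.2(ii), from bounded differences conditionally on $\epsilon$, and from Rosenthal's inequality for vectors. Completing the square, the first two give

$$|\epsilon+\Phi\theta|_\lambda^2\ge(cM_1-CN\log^2T)\|\theta\|^2\ge cM_1\|\theta\|^2/2.$$

At the grid frequency nearest a zero with $d_j=d$, (9) gives $|\epsilon|_\lambda^2\prec M_1p_1^{-2d}\prec M_1r$. Compare the minimizer with the choice of this frequency and $\theta=0$. Its coefficient error then satisfies $\|\theta\|^2\prec r$.

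Let $e=m-\check\mu$ have mean $\bar e$ and variance $s^2$ under $f$. We have shown that $s^2\prec r$ and $\sup(e-\bar e)^2\prec Nr$. The normalization of $\check\mu$ gives $|\bar e|\le C$ w.o.p.

*Step 3.* Condition on block one and truncate the errors of block two. Put $\bar g=g*F_{p_2}+\bar e^2F_{p_2}$. Each segment's periodogram has mean $\bar g+s^2$, up to a negligible term. Since $p_2\ge N$, its $L_q$ norm is at most $C_q(\bar g+T^\delta r)$ for any fixed $\delta>0$.

There are at least $T^c$ segments. The odd-numbered ones are mutually independent, and so are the even-numbered ones. Rosenthal's inequality therefore gives, w.o.p.,

$$\hat g_2=\{1+o(1)\}\bar g+s^2+o(r).$$

This holds first on any polynomially fine grid. It extends to all frequencies because $\hat g_2$ and $\bar g$ are trigonometric polynomials of degree at most $T$, with polynomially bounded coefficients w.o.p.

Now $1/p_2\le CN^{1/2}(\log T)/T$. As in Lemma A.1, it follows that $\bar g=\{1+o(1)\}g+o(r)$ at distance at least $cN^{3/4}/T$ from all $\lambda_j$, for any fixed $c$. At distance $N^{3/4}/T$ from a zero with $d_j=d$, this quantity is $o(r)$. Hence $\min\hat g_2=s^2+o(r)$ and

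$$\hat g=\{1+o(1)\}\bar g+o(r).$$

This gives the second line of (W), and also $\int\hat g\le C$.

For the first line it suffices that $g*F_{p_2}\ge\{1-o(1)\}g$ uniformly. Away from the zeros this follows from continuity. On a small neighborhood of a zero, the ratio of $g$ to the convex function $b_j|\lambda-\lambda_j|^{2d_j}$ is arbitrarily close to one. There we apply Jensen's inequality to the even kernel $F_{p_2}$ restricted to $|\lambda|\le p_2^{-1/2}$, which retains mass $1-o(1)$.

Finally, $\hat g$ is an even, nonnegative, nonzero trigonometric polynomial, so its covariance matrix is positive definite. ∎

Condition on the two blocks and truncate the errors of the main sample. The weights of the fit are bounded w.o.p., so truncation has a negligible effect. The main sample has size $T\{1-o(1)\}$, so the relation $r/v(r)\sim N/T$ is unaffected. The lemmas, (12) and the upper bound in A.4 hold along every sequence of working spectra and densities. They therefore hold uniformly on the event of Lemma A.6.

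**Part (ii).** If $d\ge1$, the value $\lceil T^{d/(d+2)}\rceil$ has the same order as the $N$ of A.4. If $d=0$, that value is not used. By Lemma A.1, the function $\hat v$ computed from $\hat g$ satisfies $\hat v(Lr_*)\sim v(Lr_*)$ for each fixed $L$. Since $z/\hat v(z)$ is increasing, the estimated solution of (5) is $r_*\{1+o(1)\}$ w.o.p. The upper bound of A.4 now applies. The exceptional event contributes negligibly because the estimator is bounded by $T^3$.

**Part (i).** The conditions $Th^5=O(\sigma_T^2)$ and $kh\ge c$ imply $N^{-4}=O(r)$. Decomposition (19) holds for both estimators, with the same terms $l'm(X)$ and $\bar\epsilon$. By Lemma A.5, both approximation terms are $o_p(h^2)=o_p(\sigma_T/\sqrt{Th})$.

Write the two remaining noise terms as $y'\epsilon$ for $\hat m$ and $y_*'\epsilon$ for $\hat m^*$. Let $y_\circ$ be the corresponding weight vector for the fit on the main sample with the true $g$. Put $V_T=\sigma_T^2\gamma_T/\{Thf(x)\}$. By (12), Lemma A.4 and the Gauss–Markov theorem,

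$$V_T\{1+o_p(1)\}=y'\Sigma y\le y_\circ'\Sigma y_\circ\le y_*'\Sigma y_*\le V_T\{1+o_p(1)\}.$$

Gauss–Markov orthogonality identifies the two successive differences with $(y_\circ-y)'\Sigma(y_\circ-y)$ and $(y_*-y_\circ)'\Sigma(y_*-y_\circ)$. Both are therefore $o_p(V_T)$.

The vector $y_\circ-y$ depends only on the regressors. The vector $y_*-y_\circ$ is supported on the main sample and is independent of its truncated errors. The conditional Chebyshev inequality, applied to each, gives $(y_*-y)'\epsilon=o_p(\sqrt{V_T})$. ∎
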